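# The dimension of the set of budgets without an optimal basis in constrained nonstationary Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained nonstationary Markov decision process (MDP) with finite state and action sets and bounded discounted costs is a countably infinite linear program. Lee, Epelman, Romeijn and Smith described its extreme points and proved complementary slackness, as steps toward a simplex method. We study how badly the next step, the existence of an optimal basis, can fail.

Suppose there are $S$ states and $A\ge2$ actions, let $\alpha$ be the discount factor, and put $\lambda=S(A-1)+1$. With one constraint, the strictly feasible budgets that have no optimal basis form a set of upper box dimension at most $\log\lambda/\log(\lambda/\alpha)$. For every $\alpha$, if $S$ is even or $A=2\le S$, we construct an MDP in which this set has exactly that packing dimension. In the same cases, the number of deterministic policies whose mixtures approximate the trade-off curve within $\epsilon$ has worst-case exponent exactly $\log\lambda/\log(\lambda^2/\alpha)$ in $1/\epsilon$. For several constraints we give dimension bounds that coincide when there are at least two states and each period offers a single binary choice.

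## 1 Introduction

In a constrained MDP, one expected cost is minimized while $K$ others are kept within given budgets [1]. With stationary data and finitely many states and actions, the discounted problem is a finite linear program (LP). Every feasible budget then has an optimal basis, which determines both an optimal policy and the prices of the constraints, and the optimal value is piecewise affine in the budgets. With time-varying data the problem becomes a *countably infinite linear program* (CILP), and these properties need new proofs.

Ghate and Smith [5] developed duality and a simplex method for the unconstrained CILP. For the constrained one, Lee, Epelman, Romeijn and Smith [7] proved complementary slackness, showed that extreme points use at most $K$ actions beyond a deterministic policy, and characterized the extreme points. The existence of a $K$-randomized optimal policy goes back to Feinberg and Shwartz [3]. López-Caro, Jonsson and Calvo-Fullana [8] recently extended the description of extreme points to Borel models. Simplex methods for other infinite LPs appear in [4, 14]. The results on constrained MDPs give a basic primal solution and a complementary dual solution, but they do not say that one basis determines both. Main and Randour [9] showed that, with unequal discount factors, the set of attainable cost vectors can have infinitely many extreme points.

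In this paper we measure the set of budgets at which no basis is optimal. Let $\lambda-1$ be the number of actions that a period offers beyond one per state, and put
$$\Delta(\lambda)=\frac{\log\lambda}{\log(\lambda/\alpha)}.$$
For $K=1$, the strictly feasible budgets at which the optimal value is not locally affine have upper box dimension at most $\Delta(\lambda)$ (Theorem 5.1). They include all strictly feasible budgets without an optimal basis. The latter can have packing dimension $\Delta(\lambda)$ whenever $\lambda\ge2$ and the extra actions can be divided evenly, up to one, between two groups of states (Theorem 6.1). With two states, two actions and $\alpha=0.9$, this dimension is about $0.91$.

Under the same conditions we find the exact worst-case exponent for approximating the trade-off curve (Corollary 6.3). It is strictly smaller than both the exponent $1/2$ for general convex curves [12] and the exponent $\log\lambda/\log(1/\alpha)$ obtained by truncating the horizon. To our knowledge neither sharp exponent was known. For $K\ge2$ our bounds meet only when $\lambda=2$ (Theorem 7.1), and we do not determine the largest possible Hausdorff dimension.

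Our example iterates a sawtooth map, a device familiar from the study of neural networks [11, 13, 15]. Melekopoglou and Condon [10] gave related MDPs with exponentially long improvement paths. The counting in Lemma 4.1 adapts the usual bound on the number of linear pieces of a network with one input. By itself it gives only the truncation exponent. The sharp bound comes from combining it with a Carleson-type packing estimate and averaging over scales. Section 7 uses an idea from reverse convex programming, where Hillestad and Jacobsen [6] showed that convex hulls of feasible regions are polytopes.

## 2 Problem Formulation

The state space $\mathcal S$ has $S$ elements, and state $s$ has $A_s$ actions in every period $n\in\mathbb N$. The model of [7] has $A_s=A$, and unequal action sets give a submodel of it. Put
$$\lambda=1+\sum_s(A_s-1),\qquad \Lambda=\prod_sA_s.$$
As in [7], a pair $(n,s)$ is a *node* and a triple $e=(n,s,a)$ is a *hyperarc*. A hyperarc has transition probabilities $p_n(\cdot|s,a)$, a cost $c_n(s,a)\in[0,\bar c]$ and constraint costs $d_n(s,a)\in[0,1]^K$. The discount factor is $\alpha\in(0,1)$ and the initial distribution is $\beta$.

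A *flow* is a vector $x\ge0$ satisfying
$$\sum_ax_1(s,a)=\beta(s),\qquad \sum_ax_{n+1}(s,a)=\sum_{s',a}p_n(s|s',a)x_n(s',a).$$
We identify a policy with its flow. Let $C(x)=\sum\alpha^{n-1}c_n(s,a)x_n(s,a)$, and define $D(x)\in\mathbb R^K$ in the same way from $d$. For a budget vector $v$, the problem is
$$(P_v)\qquad z(v)=\min\{C(x): x\text{ is a flow},\ D(x)+t=v,\ t\ge0\}.$$
We consider budgets in the open convex set $\mathcal V=\{v: D(x)<v\text{ for some flow }x\}$, where Slater's condition holds. By [7, Theorems 2.1 and 5.1], a feasible $(P_v)$ has an optimal extreme point, and every extreme point uses at most $K$ hyperarcs beyond a deterministic policy.

For $\mu\in\mathbb R^K$, let $y_n(s;\mu)$ be the optimal cost-to-go for the costs $c+\mu\cdot d$, discounted to period 1. It is concave in $\mu$, its supergradients lie in $[0,\alpha^{n-1}/(1-\alpha)]^K$, and
$$y_n(s;\mu)=\min_aQ_n(s,a;\mu),\tag{1}$$
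where
$$Q_n(s,a;\mu)=\alpha^{n-1}\big(c_n(s,a)+\mu\cdot d_n(s,a)\big)+\sum_{s'}p_n(s'|s,a)y_{n+1}(s';\mu).$$
Put $\gamma(e;\mu)=Q_n(s,a;\mu)-y_n(s;\mu)\ge0$, and call $e$ *tight* at $\mu$ if $\gamma(e;\mu)=0$. With $\varphi(\mu)=\sum_s\beta(s)y_1(s;\mu)$, telescoping gives
$$C(x)+\mu\cdot D(x)=\varphi(\mu)+\sum_ex(e)\gamma(e;\mu).\tag{2}$$

For $v\in\mathcal V$, Lagrangian duality gives $z(v)=\max_{\mu\ge0}[\varphi(\mu)-\mu\cdot v]$. A maximizer $\mu$ is a *multiplier* of $v$, and $-\mu$ is then a subgradient of $z$ at $v$. By (2), a feasible $(x,t)$ and a vector $\mu\ge0$ are both optimal if and only if $x$ uses only tight hyperarcs and $\mu\cdot t=0$.

We write $\dim_H\le\dim_P\le\overline{\dim}_B$ for the Hausdorff, packing and upper box dimensions. For an unbounded set, the last is the supremum over bounded subsets. Packing dimension is stable under countable unions. We also use the following criterion [2, Chapter 3]: if $X$ is nonempty and compact and $\overline{\dim}_B(X\cap O)=p$ for every open set $O$ meeting $X$, then $\dim_PX=p$.

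## 3 Optimal Bases

In this section we define optimal bases and relate them to the shape of $z$.

Regard a deterministic policy $\pi$ as a set containing one hyperarc at each node. For $e\notin\pi$, consider the unit flow that starts on $e$ and then follows $\pi$. Let $\xi_e$ be this flow minus the unit flow that starts at the node of $e$ and follows $\pi$. Telescoping with the costs-to-go of $\pi$ gives, for every flow $x$,
$$C(x)=C(\pi)+\sum_{e\notin\pi}x(e)C(\xi_e),\qquad D(x)=D(\pi)+\sum_{e\notin\pi}x(e)D(\xi_e).\tag{3}$$
Thus eliminating the variables of $\pi$ leaves $K$ equations. In them, the *column* of $e$ is $D(\xi_e)$, and the column of the slack $t_k$ is the $k$th unit vector. The *reduced costs* of these variables at $\mu$ are $C(\xi_e)+\mu\cdot D(\xi_e)$ and $\mu_k$.

**Definition 3.1** *A basis consists of a deterministic policy and $K$ further variables with linearly independent columns. Its price vector is the unique $\mu$ at which these $K$ variables have zero reduced cost. The basis is optimal at $v$ if all reduced costs at $\mu$ are nonnegative and some feasible solution of $(P_v)$ vanishes outside the basis.*

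The two sets that we study are
$$E_0=\{v\in\mathcal V:\text{no basis is optimal at }v\},$$
$$E=\{v\in\mathcal V: z\text{ is not affine on any neighborhood of }v\}.$$

**Lemma 3.2** $E_0\subset E$.

**Proof:** Suppose $z$ is affine near $v$, with gradient $-\mu$. Then $\mu$ is the multiplier of every budget near $v$. Let $(x,t)$ be an optimal extreme point at $v$. Choose $\pi$ to use a hyperarc of $x$ at each node with positive flow, and a tight hyperarc elsewhere. All of $\pi$ is tight, so the reduced cost of each $e\notin\pi$ is $\gamma(e;\mu)$.

Outside $\pi$, the positive variables of $(x,t)$ have independent columns. Indeed, $x$ randomizes at finitely many nodes and uses $\pi$ with positive probability at each of them. Hence $|\xi_e|$ is bounded by a multiple of $x$ whenever $x(e)>0$. A dependence would give a nonzero combination $\xi$ of these $\xi_e$ with $x\pm\epsilon\xi$ feasible for small $\epsilon$, contradicting extremality.

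Apply (3) to optimal solutions at budgets $v'$ near $v$. It shows that $v'-D(\pi)$ lies in the span of the columns with zero reduced cost, so these columns span $\mathbb R^K$. Use them to extend the independent family above to $K$ columns. The resulting basis has price vector $\mu$ and is optimal at $v$. □

**Lemma 3.3** *Let $K=1$. Suppose $v\in\mathcal V$ has a unique multiplier $\mu$, that $\mu>0$, and that no node has two tight hyperarcs at $\mu$. Then $v\in E_0$.*

**Proof:** Suppose an optimal basis has policy $\pi$ and price $\nu$. Its reduced costs are nonnegative, so the cost-to-go of $\pi$ solves (1) at $\nu$. Hence all hyperarcs of the basis are tight at $\nu$. By (2), $\nu$ is a multiplier of $v$, so $\nu=\mu$. If the extra variable of the basis is the slack, then $\mu=0$. If it is a hyperarc, then its node has two tight hyperarcs. Both cases are excluded. □

## 4 Splitting Intervals of Multipliers

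In Sections 4–6 we take $K=1$. Let $F_n(s;\cdot)$ and $F$ be the right derivatives of $y_n(s;\cdot)$ and $\varphi$. They are nonincreasing. For $I=(\mu,\nu]$, put
$$m_n(I)=\sum_s\big[F_n(s;\mu)-F_n(s;\nu)\big].$$
This quantity is additive in $I$, and
$$F(\mu)-F(\nu)\le m_1(I),\qquad m_n(I)\le \frac{S\alpha^{n-1}}{1-\alpha}.\tag{4}$$

This section gives two comparisons between $m_n$ and $m_{n+L}$. Both use the fact that the right derivative of a finite minimum of concave functions equals the right derivative of one of the functions attaining the minimum.

### 4.1 Splitting at one scale

**Lemma 4.1** *Divide $I$ into finitely many consecutive intervals. All but at most $\lambda^L-1$ of these intervals $J$ satisfy $m_n(J)\le S\,m_{n+L}(I)$.*

**Proof:** Put $\rho=m_{n+L}(I)$. Call a run of consecutive endpoints *$k$-calm* if each $F_k(s;\cdot)$ varies by at most $\rho$ on it. The run of all endpoints is $(n+L)$-calm.

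On a $(k+1)$-calm run, the right derivative of each $Q_k(s,a;\cdot)$ varies by at most $\rho$. The monotone function $F_k(s;\cdot)$ therefore takes its values there in a union of $A_s$ intervals of length $\rho$. Scan the run from the left, and start a new part whenever the value falls more than $\rho$ below the first value of the current part. The first values of the parts are pairwise more than $\rho$ apart, so this makes at most $A_s-1$ cuts.

Making the cuts for all states divides the run into at most $\lambda$ runs that are $k$-calm. After $L$ steps we have at most $\lambda^L$ runs that are $n$-calm. Every $J$ whose endpoints lie in the same run has $m_n(J)\le S\rho$. □

### 4.2 Splitting at many scales

A *$b$-ary tree of intervals* is obtained from a root interval by repeatedly dividing each interval into $b\ge2$ consecutive children, of arbitrary lengths. An interval at depth $i$ has *weight* $b^{-i}$. For fixed $L$, call $I$ *$n$-steep* if $m_n(I)>S\,m_{n+L}(I)$.

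**Lemma 4.2** *In any $b$-ary tree of intervals, the total weight of the $n$-steep intervals, over all depths, is at most $\Gamma=3S\Lambda^{2L}$.*

**Proof:** Let $I=(\mu,\nu]$ be steep. Then some state $s$ satisfies
$$F_n(s;\mu)-F_n(s;\nu)>m_{n+L}(I).$$
Write $y_n(s;\cdot)=\min_\pi f_\pi$, where $\pi$ ranges over the $\Lambda^L$ deterministic policies for periods $n,\dots,n+L-1$. Each $f_\pi$ is an affine function plus a convex combination of the functions $y_{n+L}(s';\cdot)$.

Choose $\pi$ so that $f_\pi$ has the same value and right derivative as $y_n(s;\cdot)$ at $\mu$. Choose $\pi'$ in the same way at $\nu$. The function $h=f_\pi-f_{\pi'}$ satisfies $h(\mu)\le0\le h(\nu)$. At any $\theta\in[\mu,\nu)$, its right derivative is at least
$$\big[F_n(s;\mu)-m_{n+L}((\mu,\theta])\big]-\big[F_n(s;\nu)+m_{n+L}((\theta,\nu])\big]>0.$$
So $h$ has exactly one zero in $[\mu,\nu]$. Give $I$ the color $(s,\pi,\pi')$, which determines $h$.

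Every descendant of $I$ with the same color contains this zero in its closure. There are at most two such descendants at each depth. Together with $I$, they weigh at most $1+2/(b-1)\le3$ times the weight of $I$. The maximal intervals of one color are disjoint, so their total weight is at most 1. There are at most $S\Lambda^{2L}$ colors, and the bound follows. □

## 5 An Upper Bound for One Constraint

Let $N(\epsilon)$ be the largest $k$ for which there are $0\le\mu_0<\dots<\mu_k$ with $F(\mu_{i-1})-F(\mu_i)\ge\epsilon$ for all $i$. A maximal $\epsilon$-separated subset of $F([0,\infty))$ has at most $N(\epsilon)+1$ points. So this range is covered by $N(\epsilon)+1$ closed intervals of length $2\epsilon$.

**Theorem 5.1** *Let $K=1$ and $p>\Delta(\lambda)$. There is a constant $B$, depending only on $p$, $\alpha$ and $(A_s)_{s\in\mathcal S}$, such that $N(\epsilon)\le B\epsilon^{-p}$ for $0<\epsilon\le1$. Consequently,*
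$$\overline{\dim}_BE_0\le\overline{\dim}_BE\le\Delta(\lambda).$$

The constant $\Gamma$ is exponential in $L$, so we cannot afford to lose it once every $L$ periods. However, it does not depend on the depth of the tree. We make its effect small by averaging logarithms over many depths.

**Proof:** Fix $L\ge2$, and put $b=L\lambda^L$ and $M=\lceil\Gamma\log b\rceil$. Suppose that $N(\epsilon)\ge b^T$ for an integer $T>M$. Use $b^T$ consecutive intervals $(\mu_{i-1},\mu_i]$ from the definition of $N(\epsilon)$ as the leaves of a $b$-ary tree of depth $T$.

For $j\ge0$ and an interval $I$ at depth $i$, define
$$\rho_j(I)=b^i\,m_{jL+1}(I)+\alpha^{LT}.$$
This number is positive and equals the mean of $\rho_j$ over the children of $I$. Let $U_j(i)$ be the mean of $\log\rho_j$ over the intervals at depth $i$. Put $B_0=1+S/(1-\alpha)$. By (4) and Jensen's inequality,
$$U_0(i)\ge\log(b^T\epsilon),\qquad U_j(i)\le\log B_0+jL\log\alpha\quad\text{for }0\le j\le T.\tag{5}$$

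Consider an interval $I$ that is not a leaf. If $I$ is not $(jL+1)$-steep, then $\rho_j(I)\le S\rho_{j+1}(I)$. The mean of $\log\rho_j$ over its children is at most $\log\rho_j(I)$, and hence at most
$$\Big(1-\frac1L\Big)\log\rho_{j+1}(I)+\frac1L\log\rho_j(I)+\log S.\tag{6}$$
If $I$ is steep, Lemma 4.1 provides $b-\lambda^L=(1-1/L)b$ children $J$ with $\rho_j(J)\le bS\rho_{j+1}(I)$. The remaining children satisfy $\rho_j(J)\le b\rho_j(I)$. In this case the mean is at most (6) plus $\log b$.

Let $\sigma_j(i)$ be the fraction of intervals at depth $i$ that are $(jL+1)$-steep. We have shown that
$$U_j(i+1)\le\Big(1-\frac1L\Big)U_{j+1}(i)+\frac1LU_j(i)+\log S+\sigma_j(i)\log b.\tag{7}$$
By Lemma 4.2, $\sum_i\sigma_j(i)\log b\le M$ for each $j$.

For $0\le k\le T-M$, let $\bar U_j(k)$ be the mean of $U_j(k+1),\dots,U_j(k+M)$. Averaging (7), and using $1\le\log3$, gives
$$\bar U_j(k+1)\le\Big(1-\frac1L\Big)\bar U_{j+1}(k)+\frac1L\bar U_j(k)+\log(3S).$$
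Apply this inequality $T-M$ times, starting from $\bar U_0(T-M)$. The result is an average of the numbers $\bar U_j(0)$ with binomial weights, under which $j$ has mean $(T-M)(1-1/L)$. So (5) yields
$$\log(b^T\epsilon)\le\log B_0+(T-M)\log\big(3S\alpha^{L-1}\big).$$
Thus $\epsilon\le B_1q^{-T}$, where $q=b/(3S\alpha^{L-1})$ and $B_1$ does not depend on $T$, the costs or the probabilities.

As $L\to\infty$, we have $q\to\infty$ and $\log b/\log q\to\Delta(\lambda)$. Fix $L$ so that $q>1$ and $b\le q^p$. If $N(\epsilon)\ge b^{M+1}$, take $T=\lfloor\log_bN(\epsilon)\rfloor$ to obtain
$$N(\epsilon)<b^{T+1}\le b\,(B_1/\epsilon)^p.$$
Otherwise $N(\epsilon)$ is bounded by a constant. This proves the first statement.

Finally, let $\mu$ be a multiplier of $v\in\mathcal V$. Either $\mu=0$ and $v\ge F(0)$, or $\mu>0$ and $F(\mu)\le v\le F(\mu-)$. If the inequalities involving $v$ are strict, then $\mu$ is a multiplier of all nearby budgets, and $v\notin E$. Hence $E$ lies in the closure of $F([0,\infty))$. The dimension bounds now follow from the first statement and Lemma 3.2. □

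## 6 A Matching Lower Bound

Call the numbers $(A_s)$ *balanced* if $\lambda\ge2$ and $\mathcal S$ can be split into nonempty groups $\mathcal S^+$ and $\mathcal S^-$ such that the totals
$$k_\pm=\sum_{s\in\mathcal S^\pm}(A_s-1)$$
satisfy $k_+-k_-\in\{0,1\}$. When $A_s=A\ge2$, this holds if $S$ is even or $A=2\le S$. Every integer $\lambda\ge2$ arises from a balanced choice with two states.

**Theorem 6.1** *Let $K=1$ and $\alpha\in(0,1)$, and let $(A_s)$ be balanced.*

*(a) There is an MDP with these parameters for which $\dim_PE_0=\overline{\dim}_BE=\Delta(\lambda)$.*

*(b) There is one for which $\dim_HE_0\ge\log\lambda/\log(\lambda/\alpha^4)$.*

We first describe the construction. Give the states of each group the weights $w_s=(A_s-1)/k_\pm$, using uniform weights on $\mathcal S^-$ if $k_-=0$. For $p\in[0,1]$, *law $p$* is the distribution that assigns $pw_s$ to $s\in\mathcal S^+$ and $(1-p)w_s$ to $s\in\mathcal S^-$. Let $\beta$ be law $1/2$.

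The set $\{1,\dots,\lambda-1\}$ has $k_+$ odd and $k_-$ even elements. Distribute the odd ones over $\mathcal S^+$ and the even ones over $\mathcal S^-$, so that $s$ receives a set $J_s$ of size $A_s-1$. With $p_+=1$ and $p_-=1-1/\lambda$, define
$$g_s(\theta)=p_\pm\theta-\sum_{j\in J_s}\frac{2}{\lambda w_s}\Big(\theta-\frac j\lambda\Big)^+\qquad\text{for }s\in\mathcal S^\pm.$$
This function is concave and has $A_s$ pieces. Its slopes lie between $p_\pm-2k_\pm/\lambda\ge0$ and $p_\pm$, and $g_s(0)=0$. We can therefore write
$$g_s(\theta)=\min_a(p_{s,a}\theta+r_{s,a}),\qquad p_{s,a}\in[0,1],\quad r_{s,a}\ge0,$$
with one action for each piece. Two actions attain the minimum only if $\theta=j/\lambda$ with $j\in J_s$. Moreover,
$$\sum_{s\in\mathcal S^+}w_sg_s(\theta)-\sum_{s\in\mathcal S^-}w_sg_s(\theta)=\frac{Z(\theta)}{\lambda^2},\tag{8}$$
where
$$Z(\theta)=\lambda\theta+2\lambda\sum_{j=1}^{\lambda-1}(-1)^j\Big(\theta-\frac j\lambda\Big)^+.$$
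The sawtooth $Z$ maps each interval $[(j-1)/\lambda,j/\lambda]$, $1\le j\le\lambda$, onto $[0,1]$. On each piece it equals $\pm\lambda\theta$ plus an integer. We write $Z^k$ for its $k$th iterate.

For example, when $S=A=2$ the two functions are $\min\{\theta,\ \theta/3+2/9\}$ and $\min\{2\theta/3,\ 4/9\}$. Their difference has the successive slopes $1/3,-1/3,1/3$.

A *block of order $L$* occupies periods $n+1,\dots,n+L+1$. Put $\kappa_l=(\alpha/\lambda^2)^{L+1-l}$. The data of the block are as follows.

- In period $n+l$ with $l\le L$, action $a$ in state $s$ has $c=\alpha\kappa_{l+1}r_{s,a}$ and $d=0$. The next state has law $p_{s,a}$.
- In period $n+L+1$, the first action of each state has $c=0$ and the others have $c=1$. We set $d=1$ on $\mathcal S^+$ and $d=0$ on $\mathcal S^-$. The next state has law $1/2$.

The MDP consists of consecutive blocks of orders $L_1<L_2<\cdots$. Its costs are uniformly bounded. Let $n_i=\sum_{j<i}(L_j+1)$ be the number of periods before block $i$.

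**Lemma 6.2** *In this MDP, a node can have two tight hyperarcs at $\mu$ only if $\lambda^k\mu$ is an integer for some $k\in\mathbb N$. If $0\le\mu<\nu\le1$ and $\nu-\mu\ge4\lambda^{-L_i}$, then*
$$F(\mu)-F(\nu)\ge\tfrac14\,\alpha^{n_i+L_i}(\nu-\mu).\tag{9}$$

**Proof:** Write $n=n_i$ and $L=L_i$, and let $Y_l^\pm(\mu)=\sum_{s\in\mathcal S^\pm}w_sy_{n+l}(s;\mu)$. We claim that
$$Y_l^+(\mu)-Y_l^-(\mu)=\alpha^{n+l-1}\kappa_lZ^{L+1-l}(\mu).$$
For $l=L+1$, both sides equal $\alpha^{n+L}\mu$. If the claim holds for $l+1$, then
$$Q_{n+l}(s,a;\mu)=Y^-_{l+1}(\mu)+\alpha^{n+l}\kappa_{l+1}\big(p_{s,a}Z^{L-l}(\mu)+r_{s,a}\big).$$
Minimizing over $a$ gives
$$y_{n+l}(s;\mu)=Y^-_{l+1}(\mu)+\alpha^{n+l}\kappa_{l+1}\,g_s\big(Z^{L-l}(\mu)\big),\tag{10}$$
and (8) proves the claim for $l$.

A tie in period $n+l$ requires $\lambda Z^{L-l}(\mu)$ to be an integer, which forces $\lambda^L\mu$ to be an integer. The last period of the block has no ties. This proves the first statement.

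Now consider a point $k/\lambda^L\in(0,1)$, where the integer $k$ is not divisible by $\lambda$. Near this point $Z^{L-1}$ is affine with slope $\pm\lambda^{L-1}$. At the point it takes a value $j/\lambda$ with $0<j<\lambda$. Let $s$ be the state with $j\in J_s$. Since $Y_2^-$ is concave, (10) shows that $F_{n+1}(s;\cdot)$ jumps down there by at least
$$\alpha^{n+1}\kappa_2\cdot\frac2{\lambda w_s}\cdot\lambda^{L-1}=\frac2{w_s}\,\alpha^{n+L}\lambda^{-L}.$$

The state in period $n+1$ has law $1/2$, whatever happened earlier. So $\varphi$ is the sum of $\sum_{s'}(w_{s'}/2)y_{n+1}(s';\cdot)$ and the optimal cost of the first $n$ periods. All these terms are concave. Therefore $F$ jumps down by at least $\alpha^{n+L}\lambda^{-L}$ at each such point.

If $\ell=\lambda^L(\nu-\mu)\ge4$, then $(\mu,\nu)$ contains at least $(\ell-2)/2\ge\ell/4$ such points. This gives (9). □

**Proof of Theorem 6.1:** By (9), $F$ is strictly decreasing on $[0,1]$. Obtain $\Omega$ from $(0,1)$ by removing the discontinuities of $F$ and all fractions with denominator a power of $\lambda$. Only countably many points are removed. Put $G=F(\Omega)$.

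For $\mu\in\Omega$, the budget $v=F(\mu)$ satisfies $v>F(1)\ge\min_xD(x)$, so $v\in\mathcal V$. Its only multiplier is $\mu$. Lemmas 3.3 and 6.2 show that $G\subset E_0$.

(a) Take $L_i=i!$, so that $n_i/L_i\to0$. The closure $\bar G$ consists of one-sided limits of $F$ on $[0,1]$, so $\bar G\setminus G$ is countable.

Let $O$ be an open set meeting $\bar G$. It contains $F(\mu)$ for some $\mu\in\Omega$. By continuity at $\mu$, it contains $F(J)$ for some open interval $J\subset(0,1)$. For large $i$, choose at least $|J|\lambda^{L_i}/8$ points of $\Omega\cap J$ at mutual distances at least $4\lambda^{-L_i}$. By (9), their images are separated by at least $\alpha^{n_i+L_i}\lambda^{-L_i}$. Hence
$$\overline{\dim}_B(\bar G\cap O)\ge\lim_{i\to\infty}\frac{L_i\log\lambda}{L_i\log(\lambda/\alpha)+n_i\log(1/\alpha)}=\Delta(\lambda).$$
Theorem 5.1 gives the reverse inequality. By the criterion in Section 2, $\dim_PG=\dim_P\bar G=\Delta(\lambda)$. Since $G\subset E_0\subset E$, part (a) follows from Theorem 5.1.

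(b) Take $L_i=2^i-1$ and set $L_0=0$. Then $n_i+L_i=4L_{i-1}+1$. Put $\tau=\log(1/\alpha)/\log\lambda$.

Given $0\le\mu<\nu\le1$, take the least $i\ge1$ with $\nu-\mu\ge4\lambda^{-L_i}$. Then $\lambda^{-L_{i-1}}>(\nu-\mu)/4$, and (9) gives
$$F(\mu)-F(\nu)\ge\alpha\Big(\frac{\nu-\mu}4\Big)^{1+4\tau}.$$
So $F^{-1}:G\to\Omega$ is Hölder continuous with exponent $1/(1+4\tau)$. It is onto, and $\dim_H\Omega=1$. Therefore $\dim_HG\ge1/(1+4\tau)$, which is the stated bound. □

At each budget in $G$, the optimal flow is unique and deterministic, the multiplier is unique, and complementary slackness holds. Thus all the conclusions of [7] hold there, although no basis is optimal.

We next apply both bounds to the approximation of the trade-off curve. Let $W(\epsilon)$ be the least size of a set $\Pi$ of deterministic policies with the following property: for every flow $x$, some convex combination $x'$ of flows in $\Pi$ has $C(x')\le C(x)+\epsilon$ and $D(x')\le D(x)+\epsilon$.

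**Corollary 6.3** *For $K=1$,*
$$\limsup_{\epsilon\to0}\frac{\log W(\epsilon)}{\log(1/\epsilon)}\le\frac{\log\lambda}{\log(\lambda^2/\alpha)}.$$
*If $(A_s)$ is balanced, equality holds for the MDP of Theorem 6.1(a).*

**Proof:** Put $\varphi_\Pi(\mu)=\min_{\pi\in\Pi}[C(\pi)+\mu D(\pi)]$. By separation in the plane, a finite set $\Pi$ has the required property if and only if
$$\varphi_\Pi(\mu)\le\varphi(\mu)+\epsilon(1+\mu)\qquad\text{for all }\mu\ge0.\tag{11}$$

For $\nu\ge0$, let $\pi_\nu$ choose at each node an action that is tight at $\nu$ and, among these, minimizes the right derivative of $Q$. Then $\pi_\nu$ attains $\varphi(\nu)$, and $D(\pi_\nu)=F(\nu)$. Concavity gives
$$C(\pi_\nu)+\mu D(\pi_\nu)-\varphi(\mu)\le\big(F(\nu)-F(\mu)\big)(\mu-\nu).\tag{12}$$

We may assume $\bar c>0$. Put $R=\bar c/((1-\alpha)\epsilon)$. For $\mu\ge R$, optimality of $\pi_R$ gives
$$R\big(F(R)-F(\mu)\big)\le C(\pi_\mu)-C(\pi_R)\le R\epsilon.$$
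So $\pi_R$ ensures (11) for these $\mu$.

Now fix $p>\Delta(\lambda)$ and put $\eta=\epsilon^{1/(1+p)}$. By Theorem 5.1, we can divide $[0,R]$ into $O(\eta^{-p})$ intervals on which $F$ varies by at most $\eta$. After $O(\eta^{-p}\log(1/\epsilon))$ further cuts, $1+\mu$ varies on each interval by a factor of at most $1+\eta^p$. Take one policy $\pi_\nu$ from each interval. On that interval the right side of (12) is at most $\eta^{1+p}(1+\mu)$, as (11) requires. Hence
$$W(\epsilon)=O\big(\epsilon^{-p/(1+p)}\log(1/\epsilon)\big).$$
Letting $p$ decrease to $\Delta(\lambda)$ proves the upper bound.

For the lower bound, suppose that (11) holds in the MDP of Theorem 6.1(a), with $|\Pi|\le\lambda^{L_i}/12$. Put $h=4\lambda^{-L_i}$. The function $\varphi_\Pi$ is affine on some interval $[\mu,\mu+3h]\subset[0,1]$, and $0\le\varphi_\Pi-\varphi\le2\epsilon$ there. By concavity and (9),
$$\begin{aligned}4\epsilon&\ge[\varphi(\mu+h)-\varphi(\mu)]-[\varphi(\mu+3h)-\varphi(\mu+2h)]\\&\ge h\,[F(\mu+h)-F(\mu+2h)]\ \ge\ 4\alpha^{n_i+L_i}\lambda^{-2L_i}.\end{aligned}$$
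Thus $W(\epsilon)>\lambda^{L_i}/12$ at $\epsilon=\frac12\alpha^{n_i+L_i}\lambda^{-2L_i}$. Since $n_i/L_i\to0$, equality follows. □

## 7 Several Constraints

The lemmas of Section 4 use the order of the real line. For general $K$ we use a different argument, which gives $\Lambda$ in place of $\lambda$.

**Theorem 7.1** *For every $K\ge1$,*
$$\overline{\dim}_BE\le K-1+\Delta(\Lambda).$$
*If $(A_s)$ is balanced, some MDP has $\dim_PE_0\ge K-1+\Delta(\lambda)$. In particular, if $S\ge2$ and $\lambda=2$, the largest possible packing dimension of $E_0$ is $K-1+\Delta(2)$.*

**Proof:** For the lower bound, add $K-1$ constraints with zero costs to the MDP of Theorem 6.1(a). Every basis contains their slacks, so $G\times[1,2]^{K-1}\subset E_0$. The criterion in Section 2 gives $\bar G\times[1,2]^{K-1}$ packing dimension $K-1+\Delta(\lambda)$. Removing countably many hyperplanes does not change this value.

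For the upper bound, fix a horizon $T$. Let $X$ be the polytope of flows truncated to periods $1,\dots,T$. For $x\in X$, let $C_T(x)$ and $D_T(x)$ be the truncated costs, and let $q_x$ be the distribution of the state in period $T+1$. Define $\Phi=\sum_sy_{T+1}(s;\cdot)$, $\psi=\varphi-\Phi$, and
$$f_x(\mu)=C_T(x)+\mu\cdot D_T(x)-\sum_s\big(1-q_x(s)\big)y_{T+1}(s;\mu).$$
The function $f_x(\mu)$ is affine in $x$ and convex in $\mu$. Telescoping over the first $T$ periods gives
$$f_x(\mu)=\psi(\mu)+\sum_ex(e)\gamma(e;\mu).\tag{13}$$
In particular, $\psi=\min_{x\in X}f_x$.

For $u\in\mathcal V$, put $H(u)=\max_{\mu\ge0}[\psi(\mu)-u\cdot\mu]$. The maximum exists because $\psi\le\varphi$ on the nonnegative orthant and $u$ is strictly feasible. Let $\mathcal M$ be the set of vectors that are the unique maximizer for some $u$. We claim that
$$|\mathcal M|\le(2\lambda T)^K\Lambda^T.\tag{14}$$

Let $\mu^*$ be the unique maximizer for $u$. In $f_x$, replace each $y_{T+1}(s;\cdot)$ by a fixed supporting affine function at $\mu^*$. This gives affine functions $\ell_x\le f_x$, with equality at $\mu^*$. By LP duality, some $x\in X$ satisfies $\ell_x(\mu)-u\cdot\mu\le H(u)$ for all $\mu\ge0$. Evaluating at $\mu^*$ and using (13), we see that equality holds there and that $x$ uses only hyperarcs tight at $\mu^*$. It follows that
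$$\ell_x(\mu)-u\cdot\mu=H(u)-t\cdot\mu,\qquad t\ge0,\quad t\cdot\mu^*=0.\tag{15}$$

Consider the truncated flows that use only tight hyperarcs and give $\ell_x$ the same gradient. They form a polytope, defined by $K$ equations in addition to flow balance, and all of them satisfy (15). Take $x$ to be a vertex. The constraint columns of its positive variables are independent and vanish in the balance rows of nodes without flow. So its support lies in a deterministic $T$-period policy together with at most $K$ further hyperarcs, all of which may be taken tight at $\mu^*$.

Label $\mu^*$ by this policy, these further hyperarcs, and the set $\{k:\mu_k^*=0\}$. If $\nu\in\mathcal M$ has the same label, then $t\cdot\nu=0$, and (13) and (15) give
$$\psi(\nu)=f_x(\nu)\ge\ell_x(\nu)=H(u)+u\cdot\nu.$$
By uniqueness, $\nu=\mu^*$. Counting labels proves (14).

For $\mu\in\mathcal M$, let $\mathcal V_\mu$ be the set of $u\in\mathcal V$ for which $\mu$ is a maximizer. It is convex and closed in $\mathcal V$. The convex function $H$ is differentiable on a dense set, and there the maximizer is unique. Hence these finitely many sets cover $\mathcal V$.

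Fix $R>0$ and put $\mathcal U=\mathcal V\cap[0,R]^K$. For $\mu\in\mathcal M$, choose a supergradient $\zeta_\mu$ of $\Phi$ at $\mu$. It lies in $[0,\omega]^K$, where $\omega=S\alpha^T/(1-\alpha)$. Let
$$\mathcal G_\mu=(\mathcal V_\mu\cap\mathcal U)+\zeta_\mu.$$
Since $\varphi=\psi+\Phi$, the vector $\mu$ is a multiplier of every budget in $\mathcal G_\mu$. On the interior of $\mathcal G_\mu$, the function $z$ is therefore affine with gradient $-\mu$. These interiors are disjoint and miss $E$. Their total volume is at least that of $\mathcal U$, and they lie in $\mathcal V\cap[0,R+\omega]^K$. So they cover all of $\mathcal U$ except a set of volume $O(\alpha^T)$.

A point within $\epsilon\le1$ of $E\cap\mathcal U$ lies in this uncovered set, or within $\epsilon$ of the boundary of $\mathcal U$ or of some $\mathcal G_\mu$. These sets are convex and uniformly bounded, so each boundary contributes volume $O(\epsilon)$. By (14), the $\epsilon$-neighborhood of $E\cap\mathcal U$ has volume
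$$O\big(\alpha^T+\epsilon\,T^K\Lambda^T\big).$$
At $\epsilon=(\alpha/\Lambda)^T$, this is $O\big(\epsilon^{1-\Delta(\Lambda)}\log^K(1/\epsilon)\big)$. Letting $T\to\infty$ proves the upper bound.

Finally, if $S\ge2$ and $\lambda=2$, then $\Lambda=2$ and $(A_s)$ is balanced, so the two bounds coincide. □
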